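\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\sphere}{\mathbb S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Harm}{\mathcal H}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\Dir}{\operatorname{Dirichlet}}
\newcommand{\Res}{\operatorname{Res}}

\title{Universal Haar Reflections for Positively Weighted Central
Arrangements: Uniform Chords and Exponential Mixing at Full Rank}
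\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a central hyperplane arrangement in \(\R^p\), \(p\geq2\), with positive
weights summing to one, put
\[
  g(u)=\sum_j w_j\frac{a_j}{a_j^\top u},
  \qquad
  R(u)=u-\frac{2g(u)}{\|g(u)\|^2}.
\]
Thus \(R\) reflects a unit vector \(u\) in the hyperplane \(g(u)^\perp\).
We prove that this rational map preserves Haar measure on the sphere.  For
Haar-uniform \(U\), the chords \([U,R(U)]\), weighted by their squared
lengths, fill the ball uniformly.  The Beta incidence law of Liu, and with
it the Pillai--Meng identity, is the radial part of this chord law.
Moreover, the conditional expectation of a polynomial in \(U\) given
\(R(U)\) is a polynomial of no larger degree.  These statements extend to
probability measures of normals whose reciprocal field is absolutely
integrable almost everywhere.

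Within that class, \(R\) is ergodic exactly when the normals span \(\R^p\).
It is then exact, and correlations of H\"older or Sobolev observables decay
exponentially.  The constants depend only on the smoothness exponent and on
a lower bound for the second-moment matrix of the unit normals.  The same
estimate holds for compositions of different reflections sharing that lower
bound.  Arrangements therefore supply, on spheres of every dimension,
analogues of inner functions fixing the origin.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Fix \(p\geq2\), unit vectors \(a_1,\ldots,a_n\in\R^p\), and positive weights
\(w_1,\ldots,w_n\) with sum one.  For a Haar-uniform point \(U\) of
\(\sphere^{p-1}\), form
\[
  g(U)=\sum_{j=1}^n w_j\frac{a_j}{a_j^\top U},
  \qquad
  N(U)=\frac{g(U)}{\|g(U)\|}.
\]
Liu \cite{liu} showed that, whatever the directions and weights,
\begin{equation}
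  \{U^\top N(U)\}^2\sim\Beta\!\left(\frac12,\frac{p-1}{2}\right).
  \label{eq:beta}
\end{equation}
This is the spherical form of the chi-square identity for singular Wald
statistics conjectured by Drton and Xiao \cite{drton-xiao} and proved by
Pillai and Meng \cite{pillai-meng}.  It describes a single angle.  The
direction \(N(U)\) need not be Haar, and \cite{liu} exhibits a field that
satisfies \eqref{eq:beta} without coming from any arrangement.  This leaves
open whether a measure-preserving geometry lies behind the universal law.

We show that one does.  Follow the normal line from \(U\) through the ball
until it meets the sphere again, at
\[
  R(U)=U-2\{U^\top N(U)\}N(U).
\]
For one hyperplane this is an orthogonal reflection.  For \(p\) independent
hyperplanes it is a rational map under which almost every point has
\(2^p-1\) preimages.  Our main results are the following.

\begin{enumerate}[label=\textup{(\roman*)}]
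\item The point \(R(U)\) is Haar-uniform, and the chords \([U,R(U)]\),
  weighted by squared length, sweep out Lebesgue measure on the ball.
  Radial test functions give back \eqref{eq:beta}.
\item For every polynomial \(f\), the regression \(\E\{f(U)\mid R(U)\}\) is a
  polynomial in \(R(U)\) of no larger degree.  In particular,
  \(\E\{U\mid R(U)\}=(I-2M)R(U)\), where \(M=\sum_jw_ja_ja_j^\top\).
\item The map \(R\) is ergodic if and only if \(M\) is nonsingular.  If
  \(M\succeq\lambda I\) with \(\lambda>0\), then \(R\) mixes H\"older and
  Sobolev observables exponentially fast.  The constants depend on the
  arrangement only through \(\lambda\).
\item All three statements hold for infinite arrangements that satisfy the
  reciprocal integrability condition of \cite{liu}, including those whose
  hyperplanes are dense.
\end{enumerate}

The coordinate arrangement already gives an unexpected fact.  If
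\(X_1,\ldots,X_p\) are independent standard normal variables, then so are
\begin{equation}
  X_j-\frac{2p}{X_j\,(X_1^{-2}+\cdots+X_p^{-2})},
  \qquad j=1,\ldots,p.
  \label{eq:intro-normal}
\end{equation}
Corollary~\ref{cor:gaussian} gives the version for correlated variables.
Nonlinear normal functions of normal variables are a classical subject
\cite{shepp,dasgupta-shepp}, and for \(p=2\) formula
\eqref{eq:intro-normal} is multiplication of the polar angle by \(-3\).

Two mechanisms enter the proofs.  The exact laws come from a global residue:
for \(p\) independent hyperplanes, the chords through a given point
correspond to the zeros of \(p\) quadrics, and all these zeros are real.
Mixing comes from the Herglotz property of \(g\) along lines, which also
drives the planar proof in \cite{liu}.  A quantitative form of that property
shows that long chords raise spherical frequency by a fixed factor.  This
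step never differentiates \(R\), which is why its constants do not
deteriorate as hyperplanes are added.

The closest earlier results are of three kinds.  On the circle, \(R\) is the
complex conjugate of an inner function fixing the origin.  Haar invariance,
preservation of degree, and mixing are then classical
\cite{nordgren,cima-matheson-ross,aaronson,pommerenke}, so our contribution
concerns \(p\geq3\).  In flat space, Aomoto and Forrester
\cite{aomoto-forrester} proved that \(x\mapsto x-tg(x)\) preserves Lebesgue
measure for each constant \(t>0\); in a reflection, the step
\(t=2/\|g(x)\|^2\) varies with the point.  Finally, Mart\'inez and
Ortega-Moreno \cite{martinez-ortega} applied the Euler--Jacobi theorem to
the extremal points of a product of linear forms on the sphere.  Those
points correspond to the chords through the center of the ball, and our
algebraic argument extends their method to an arbitrary point of the ball.

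Section~\ref{sec:object} defines the reflection and states the theorems.
Section~\ref{sec:algebraic} proves the exact laws for a basis, and
Section~\ref{sec:measures} passes to arbitrary finite and infinite
arrangements.  Sections~\ref{sec:frequency} and~\ref{sec:mixing} prove
mixing.  Section~\ref{sec:forms} gives probabilistic and planar
reformulations, and Section~\ref{sec:discussion} lists open problems.

\section{The reflection object}
\label{sec:object}

\subsection{Finite and infinite central arrangements}

Throughout, \(p\geq2\), \(\sigma\) is Haar probability on \(\sphere^{p-1}\),
and \(U\sim\sigma\).  As in \cite{liu}, a Borel probability measure \(\mu\)
on \(\sphere^{p-1}\) is \emph{admissible} if
\begin{equation}
  \int\frac{\mu(\dd a)}{|a^\top u|}<\infty
  \qquad\text{for \(\sigma\)-almost every }u.
  \label{eq:admissible}
\end{equation}
Every finitely supported \(\mu\) is admissible.  So are atomic measures
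whose weights have finite entropy, and measures on compact sets of zero
length \cite[Section~8]{liu}.  For almost every \(x\in\R^p\), define
\begin{equation}
  g(x)=\int\frac{a}{a^\top x}\,\mu(\dd a),
  \qquad
  H(x)=\frac1{\|g(x)\|^2},
  \qquad
  R(x)=x-2H(x)g(x),
  \label{eq:definitions}
\end{equation}
and put
\[
  M=\int aa^\top\,\mu(\dd a).
\]
A subscript \(\mu\) is added when several measures are in play.  The
functions \(g,H,R\) are homogeneous of degrees \(-1,2,1\); the first and
last are odd, and \(H\) is even.  Since \(x^\top g(x)=1\),
\begin{equation}
  \|x-tg(x)\|^2=\|x\|^2-2t+\frac{t^2}{H(x)}.
  \label{eq:norm-along-chord}
\end{equation}
Hence \(\|R(x)\|=\|x\|\).  We also have \(0<H(x)\leq\|x\|^2\) and, for unit
vectors,
\begin{equation}
  H(u)=\{u^\top N(u)\}^2
  =\frac{1-u^\top R(u)}2=\frac{\|u-R(u)\|^2}{4},
  \qquad N=\frac g{\|g\|}.
  \label{eq:H-chord}
\end{equation}

\subsection{Mirror meaning}

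For a finite arrangement, \(g\) is the gradient of
\(\sum_jw_j\log|a_j^\top x|\).  Make the surface
\[
  \Bigl\{x:\prod_j|a_j^\top x|^{w_j}=1\Bigr\}
\]
a mirror and place a light source at the origin.  The ray emitted in
direction \(u\) has direction \(R(u)\) after its first reflection.  Haar
invariance says that an isotropic source is still isotropic after this
reflection.

\subsection{Universal laws}

\begin{theorem}[Reflection and chord laws]
\label{thm:chord}
Let \(\mu\) be admissible.  Then \(R(U)\sim\sigma\).  Moreover, if \(Y\) is
uniform on the unit ball of \(\R^p\), then for every bounded Borel function
\(\phi\),
\begin{equation}
  \E\left[H(U)\int_0^1\phi\{(1-s)U+sR(U)\}\dd s\right]
  =\frac1p\,\E\phi(Y).
  \label{eq:chord}
\end{equation}
\end{theorem}

For a single hyperplane the chords are parallel, and \eqref{eq:chord} is
Fubini's theorem.  It therefore also holds for a random normal independent
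of \(U\).  By Theorem~\ref{thm:chord}, the deterministic normal \(N(U)\)
reproduces that answer for every \(\phi\).

Write \(\Harm_\ell\) for the real homogeneous harmonic polynomials of degree
\(\ell\), and \(\Pol_k=\bigoplus_{\ell\leq k}\Harm_\ell\) for the
restrictions to the sphere of real polynomials of degree at most \(k\).
The transfer operator of \(R\) is
\[
  Pf(v)=\E\{f(U)\mid R(U)=v\}.
\]
By Theorem~\ref{thm:chord}, it is a positive contraction of \(L^2(\sigma)\)
with \(\int f\,(\psi\circ R)\dd\sigma=\int(Pf)\psi\dd\sigma\).

\begin{theorem}[Polynomial regression]
\label{thm:regression}
Let \(\mu\) be admissible.  Then \(P\Pol_k\subseteq\Pol_k\) for every
\(k\geq0\), and
\begin{equation}
  \E\{U\mid R(U)\}=(I-2M)R(U).
  \label{eq:linear-regression}
\end{equation}
\end{theorem}

Let \(\Pi_{>k}\) be the orthogonal projection of \(L^2(\sigma)\) onto
\(\Pol_k^\perp\).  For \(\alpha>0\), put
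\[
  \|f\|_{(\alpha)}=\|f\|_2+\sup_{k\geq1}k^\alpha\|\Pi_{>k}f\|_2.
\]
This norm is dominated by the \(L^2\)-Sobolev norm of order \(\alpha\).  For
\(\alpha<1\), Jackson's theorem shows that it is also dominated by the
\(\alpha\)-H\"older norm \cite{dai-xu}.

\begin{theorem}[Universal exponential mixing]
\label{thm:mixing}
For all \(\lambda,\alpha>0\) there are \(C<\infty\) and \(\rho<1\), depending
only on \(\lambda\) and \(\alpha\), with the following property.  Let
\(\mu_1,\ldots,\mu_n\) be admissible measures on \(\sphere^{p-1}\) with
\(M_{\mu_i}\succeq\lambda I\), and let
\(T=R_{\mu_n}\circ\cdots\circ R_{\mu_1}\).  Then, for real
\(f,\psi\in L^2(\sigma)\) with \(\|f\|_{(\alpha)}<\infty\),
\begin{equation}
  \left|\int f\,(\psi\circ T)\dd\sigma
  -\int f\dd\sigma\int\psi\dd\sigma\right|
  \leq C\rho^n\|f\|_{(\alpha)}\|\psi\|_2.
  \label{eq:mixing}
\end{equation}
\end{theorem}

Because \(M\) has trace one, the hypothesis forces \(p\leq1/\lambda\).
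Dependence on the dimension is thus included in dependence on \(\lambda\).

\section{The algebraic engine}
\label{sec:algebraic}

\subsection{Historical placement}

Boole's transformation \(x\mapsto x-1/x\) preserves Lebesgue measure because
the derivatives of its two inverse branches add up to one.  The identity of
Aomoto and Forrester \cite{aomoto-forrester} is the multivariate version,
with one branch for each chamber of an arrangement.  Chamber sums with
reciprocal determinant weights also underlie the recent proofs of the strong
polarization inequality \cite{martinez-ortega} and the Gaussian product
inequality \cite{ouimet-greaves}; see also \cite{martinez-ortega-aomoto}.
At \(y=0\) and equal weights, the system \eqref{eq:quadrics} below is the one
in \cite{martinez-ortega}.  The use of the dual basis and the approximation
of a general arrangement by bases also follow that paper.

We use three standard facts.  Let \(F_1,\ldots,F_p\) be quadratic
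polynomials on \(\C^p\) whose leading forms \(q_1,\ldots,q_p\) have no
common zero other than the origin.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item The system \(F=0\) has at most \(2^p\) solutions (B\'ezout).
\item If it has \(2^p\) simple solutions, then
  \(\sum_{F(x)=0}h(x)/\det DF(x)=0\) for every polynomial \(h\) of degree
  less than \(p\) (Euler--Jacobi \cite[p.~671]{griffiths-harris}).
\item The graded ring \(\C[x]/(q_1,\ldots,q_p)\) has Hilbert series
  \((1+z)^p\) \cite[Section~3]{stanley}.  It is therefore one-dimensional
  in degree \(p\) and zero in higher degrees.
\end{enumerate}

\subsection{Three Jacobians}

In the rest of this section, \(\mu=\sum_{j=1}^pw_j\delta_{a_j}\), where all
\(w_j>0\) and the unit vectors \(a_j\) form a basis of \(\R^p\).  The
hyperplanes \(a_j^\perp\) are called walls, and the \(2^p\) components of
their complement are called chambers.  Off the walls, let
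\[
  Q(x)=-Dg(x)=\sum_jw_j\frac{a_ja_j^\top}{(a_j^\top x)^2}.
\]
This matrix is positive definite, and \(g(x)=Q(x)x\).  For a unit vector
\(u\) off the walls and \(t\geq0\), set
\[
  A=I+tQ(u),
  \qquad
  J(u,t)=(\det A)\,u^\top A^{-1}g(u).
\]
Then \(J(u,0)=1\), and \(J>0\) because \(A^{-1}Q\) is positive definite.

\begin{lemma}[One determinant for three maps]
\label{lem:jacobians}
Write \(g=g(u)\) and \(y=u-tg\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item The map \((u,t)\mapsto y\), from \(\sphere^{p-1}\times(0,\infty)\) to
  \(\R^p\), has absolute Jacobian \(J(u,t)\).
\item The map \(R\) of the sphere has absolute Jacobian \(J(u,2H(u))\).
\item \(\det(A+gy^\top)=2J(u,t)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying \(Au=u+tg\) on the left by \(g^\top A^{-1}\) gives
\begin{equation}
  1=u^\top A^{-1}g+t\,g^\top A^{-1}g.
  \label{eq:euler-resolvent}
\end{equation}
The differential in (i) sends \(v\in u^\perp\) to \(Av\), and sends
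\(\partial_t\) to \(-A(A^{-1}g)\).  Its determinant has absolute value
\((\det A)|u^\top A^{-1}g|\), as claimed.  For (iii), the rank-one
determinant formula and \eqref{eq:euler-resolvent} give
\[
  \det(A+gy^\top)
  =(\det A)(1+u^\top A^{-1}g-t\,g^\top A^{-1}g)=2J(u,t).
\]

For (ii), regard \(R\) as a map of \(\R^p\).  The function
\(t=2\|g\|^{-2}\) has gradient \(t^2Qg\), so \(DR=A-t^2g(Qg)^\top\).  Since
\(tQA^{-1}=I-A^{-1}\) and \(t\|g\|^2=2\),
\[
  \det DR=(\det A)(1-t\|g\|^2+t\,g^\top A^{-1}g)=-J(u,t).
\]
Homogeneity and preservation of norms show that \(DR\) sends \(u\) to
\(R(u)\) and \(u^\perp\) into \(R(u)^\perp\).  The spherical Jacobian is
therefore \(|\det DR|\).
\end{proof}

\subsection{The chords through a point}

Let \(b_1,\ldots,b_p\) be the dual basis, so that \(\sum_ja_jb_j^\top=I\),
and put \(\Delta(x)=\prod_ja_j^\top x\).  Let \(\mathcal Y\) consist of the
open unit ball together with the unit vectors off the walls.  For
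\(y\in\mathcal Y\), define
\begin{equation}
  F_j(x)=(a_j^\top x)\,b_j^\top(x-y)-w_j(1-x^\top y),
  \qquad
  F(x)=\sum_jF_j(x)a_j.
  \label{eq:quadrics}
\end{equation}
The leading forms \(q_j(x)=(a_j^\top x)(b_j^\top x)\) do not depend on
\(y\).  If they all vanish at \(x\in\C^p\), then
\(\bar x^\top x=\sum_j\overline{(a_j^\top x)}\,(b_j^\top x)=0\).  Thus
(A1)--(A3) apply.

\begin{lemma}[All zeros are chords]
\label{lem:zeros}
For \(y\in\mathcal Y\), the complex zeros of \(F\) are exactly the real unit
vectors \(u\) off the walls such that
\begin{equation}
  y=u-tg(u)\quad\text{for some }t\geq0.
  \label{eq:through-y}
\end{equation}
There is one in each chamber.  At each zero, \(t=1-u^\top y\) and
\(\det DF(u)=2\Delta(u)J(u,t)\).
\end{lemma}

\begin{proof}
Off the walls,
\[
  F(x)=\Bigl\{\sum_j(a_j^\top x)a_jb_j^\top\Bigr\}
       \bigl\{x-y-(1-x^\top y)g(x)\bigr\},
\]
and the first factor is a matrix of determinant \(\Delta(x)\).  If
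\eqref{eq:through-y} holds, pairing it with \(u\) gives \(t=1-u^\top y\).
The second factor then vanishes at \(u\), where its derivative is
\(A+gy^\top\).  By Lemma~\ref{lem:jacobians}, \(u\) is a simple zero with the
stated determinant.

In view of (A1), it remains to find a solution of \eqref{eq:through-y} in
each chamber \(\mathcal C\).  If \(y\) is a unit vector in \(\mathcal C\),
take \(u=y\) and \(t=0\).  Otherwise \(1-u^\top y\) is bounded away from zero
on \(\overline{\mathcal C}\cap\sphere^{p-1}\).  The function
\[
  \sum_jw_j\log|a_j^\top u|-\log(1-u^\top y)
\]
then tends to \(-\infty\) at the walls and attains a maximum on
\(\mathcal C\cap\sphere^{p-1}\).  At the maximum, \(g(u)+y/t\) is a multiple
of \(u\), where \(t=1-u^\top y>0\).  Pairing with \(u\) shows that the
multiple is \(1/t\).  This is \eqref{eq:through-y}.
\end{proof}

For a polynomial \(f\) and \(y\in\mathcal Y\), put
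\[
  \mathcal Ef(y)=\sum_{F(u)=0}\frac{f(u)}{2J(u,1-u^\top y)}.
\]
When \(\|y\|=1\), equation \eqref{eq:norm-along-chord} leaves only the values
\(t=0\) and \(t=2H(u)\) in \eqref{eq:through-y}.  Hence
\begin{equation}
  2\mathcal Ef(y)-f(y)=\sum_{R(u)=y}\frac{f(u)}{J(u,2H(u))}.
  \label{eq:boundary-sum}
\end{equation}
By Lemma~\ref{lem:jacobians} and the area formula, the right side is the
density of \(R_\#(f\sigma)\) with respect to \(\sigma\).

\begin{proposition}[Polynomial chord sums]
\label{prop:residue}
If \(\deg f\leq k\), then \(\mathcal Ef\) agrees on \(\mathcal Y\) with a
polynomial of degree at most \(k\).  Moreover, \(\mathcal E1=1\), and for the
vector of coordinate functions, \((\mathcal Ex)(y)=(I-M)y\).
\end{proposition}

\begin{proof}
Let \(\Res_y(h)=\sum_{F(u)=0}h(u)/\det DF(u)\).  Lemma~\ref{lem:zeros} gives
\(\mathcal Ef(y)=\Res_y(\Delta f)\), and (A2) gives \(\Res_y(h)=0\) when
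\(\deg h<p\).  We claim that if \(h\) is homogeneous of degree \(d\geq p\),
then \(\Res_y(h)\) is a polynomial in \(y\) of degree at most \(d-p\).

Suppose that \(h=\sum_jh_jq_j\), with \(h_j\) homogeneous of degree \(d-2\).
Then
\begin{equation}
  \Res_y(h)=\sum_j\Res_y\{h_j(q_j-F_j)\},
  \qquad
  q_j-F_j=(a_j^\top x)(b_j^\top y)+w_j(1-x^\top y).
  \label{eq:reduction}
\end{equation}
The right side combines residues of forms of degree less than \(d\), with
coefficients that are affine in \(y\).  For \(d=p\), it vanishes.  On the
other hand, the degree-\(p\) part of \(\det DF\) does not depend on \(y\) and
has residue \(2^p\).  By (A3), it spans the degree-\(p\) forms modulo the
ideal \((q_1,\ldots,q_p)\).  This proves the claim for \(d=p\).  For
\(d>p\), every form lies in the ideal, and \eqref{eq:reduction} proves the
claim by induction.  The first assertion follows.

In particular, \(\mathcal E1\) is a constant \(c\).  By
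\eqref{eq:boundary-sum}, the probability measure \(R_\#\sigma\) has constant
density \(2c-1\).  Hence \(c=1\), that is, \(\Res_y(\Delta)=1\).

Finally, let \(\Delta_j=\Delta/(a_j^\top x)\).  The equation \(F_j=0\) and
(A2) give
\[
  \Res_y\{\Delta\,b_j^\top(x-y)\}=-w_j\Res_y(\Delta_j\,y^\top x).
\]
The vector \(y-(a_j^\top y)a_j\) is orthogonal to \(a_j\), so it is a
combination of the \(b_i\) with \(i\neq j\).  For such \(i\), the polynomial
\(\Delta_j\,b_i^\top x\) is a multiple of \(q_i\) of degree \(p\), and has
residue zero.  The last display therefore equals \(-w_ja_j^\top y\).
Multiplying by \(a_j\) and summing gives \((\mathcal Ex)(y)-y=-My\).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:chord} and~\ref{thm:regression}
for a basis]
Equation \eqref{eq:boundary-sum} and Proposition~\ref{prop:residue} give
\(R_\#\sigma=\sigma\) and \(Pf=2\mathcal Ef-f\).  Theorem~\ref{thm:regression}
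follows.  By \eqref{eq:norm-along-chord}, the point \(u-tg(u)\) lies in the
open unit ball \(B\) exactly when \(0<t<2H(u)\).  The sphere has area
\(p|B|\), so the area formula gives
\[
  p|B|\int\int_0^{2H(u)}\phi\{u-tg(u)\}\dd t\,\sigma(\dd u)
  =\int_B\phi(y)\,2\mathcal E1(y)\dd y
  =2\int_B\phi(y)\dd y.
\]
The substitution \(t=2H(u)s\) yields \eqref{eq:chord}.
\end{proof}

\section{Overcomplete and probability-measure arrangements}
\label{sec:measures}

To remove the basis assumption, we put the two exact theorems in a form that
does not mention the dimension.

\begin{lemma}[Gaussian moment form]
\label{lem:gaussian-form}
Let \(\mu\) be admissible and \(X\sim N_p(0,I)\).  The conclusions of
Theorems~\ref{thm:chord} and~\ref{thm:regression} hold for \(\mu\) if and
only if
\begin{align}
  \E\left[H(X)\int_0^1\phi\{(1-s)X+sR(X)\}\dd s\right]&=\E\phi(X),
  \label{eq:G1}\\
  \E[f(X)\psi\{R(X)\}]&=0,
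  \label{eq:G2}\\
  \E\{XR(X)^\top\}&=I-2M
  \label{eq:G3}
\end{align}
for all homogeneous polynomials \(\phi,f\) and all \(\psi\in\Harm_\ell\)
with \(\ell>\deg f\).
\end{lemma}

\begin{proof}
Write \(X=\|X\|U\) with independent factors.  If \(\phi\) has degree \(d\),
then
\[
  \E\|X\|^{d+2}=(p+d)\E\|X\|^d,
  \qquad
  \frac1p\E\phi(Y)=\frac{\E\phi(U)}{p+d}.
\]
Thus \eqref{eq:G1} is \eqref{eq:chord} for \(\phi\), and polynomials
determine finite measures on the closed ball.  Equation \eqref{eq:G2} with
\(f=1\) says that every spherical harmonic of positive degree has mean zero
at \(R(U)\).  This is Haar invariance.  For general \(f\), it then says that
\(Pf\) is orthogonal to all harmonics of larger degree.  In particular,
\(\E\{U\mid R(U)\}\) is a centered affine function of \(R(U)\), and
\eqref{eq:G3} identifies its matrix.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:chord} and~\ref{thm:regression}]
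Since \(H(X)\leq\|X\|^2\) and \(\|R(X)\|=\|X\|\), the integrands in
\eqref{eq:G1}--\eqref{eq:G3} have polynomial bounds that do not depend on
\(\mu\).  These identities therefore pass from admissible measures \(\mu_i\)
to an admissible measure \(\mu\) whenever
\begin{equation}
  g_{\mu_i}\to g_\mu\ \text{almost everywhere},
  \qquad
  M_{\mu_i}\to M_\mu.
  \label{eq:convergence}
\end{equation}

First let \(\mu=\sum_{j=1}^nw_j\delta_{a_j}\) with positive weights.  By
splitting atoms, we may assume \(n\geq p\).  Regard the \(a_j\) as vectors in
\(\R^p\times\{0\}\subseteq\R^n\), and approximate them by bases of \(\R^n\)
consisting of unit vectors.  Then \eqref{eq:convergence} holds in \(\R^n\),
so Section~\ref{sec:algebraic} gives \eqref{eq:G1}--\eqref{eq:G3} for
\(\mu\) in \(\R^n\).  The limiting field depends only on the first \(p\)
coordinates and takes values in \(\R^p\times\{0\}\).  A harmonic polynomial
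in those coordinates is also harmonic on \(\R^n\).  Restricting to test
functions of the first \(p\) coordinates gives the identities in \(\R^p\).

For general admissible \(\mu\), we use the empirical approximation of
\cite[Section~7]{liu}.  Let \(\mu_i\) be the empirical measure of the first
\(i\) terms of an independent sample from \(\mu\).  For each \(u\)
satisfying \eqref{eq:admissible}, the strong law gives
\(g_{\mu_i}(u)\to g_\mu(u)\) almost surely.  It also gives
\(M_{\mu_i}\to M_\mu\).  By Fubini's theorem, almost every sample satisfies
\eqref{eq:convergence}.
\end{proof}

\section{The Herglotz frequency estimate}
\label{sec:frequency}

Theorem~\ref{thm:regression} says that \(P\) never raises degree.  We now
show that it removes a fixed proportion of the norm from a top band of
degrees.  In this section \(\mu\) is admissible and \(M\succeq\lambda I\),
where necessarily \(0<\lambda\leq1/2\).  Positive constants \(c,C\), and the
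meaning of ``large \(k\)'', depend only on \(\lambda\).  Put
\[
  \gamma=\frac{\lambda^2}{4},
  \qquad
  \theta=\frac1{1+\gamma/4}.
\]

\begin{proposition}[Contraction on a frequency band]
\label{prop:band}
For large \(k\), all \(f\in\Pol_k\), and all
\(\psi\in\bigoplus_{\theta k\leq\ell\leq k}\Harm_\ell\),
\[
  \left|\int(Pf)\psi\dd\sigma\right|
  \leq\left(1-\frac\lambda{10}\right)\|f\|_2\|\psi\|_2.
\]
\end{proposition}

Short chords barely move their starting points, so the gain has to come
from long ones.  We show that long chords carry a fixed share of the mass
arriving at almost every point, and that their contribution to the integral
is exponentially small.

\subsection{Long chords arrive everywhere}

Fix a Lipschitz function \(\chi:(0,\infty)\to[0,1]\), supported in
\([\lambda/4,5]\) and equal to one on \([\lambda/2,4]\).  Let \(\Gamma_k\) be
a gamma variable with shape \(k+p/2\) and rate \(k\), and define
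\[
  \kappa_k(u)=\E\chi\{2\Gamma_kH(u)\}\in[0,1].
\]

\begin{lemma}[Uniform share of long chords]
\label{lem:share}
For large \(k\), \(P\kappa_k\geq\lambda/4\) almost everywhere.
\end{lemma}

\begin{proof}
Equations \eqref{eq:H-chord} and \eqref{eq:linear-regression} give
\(PH(v)=v^\top Mv\geq\lambda\).  Since \(H\leq1\), it follows that
\(P\boldsymbol1_{\{H\geq\lambda/2\}}\geq\lambda/2\).  For large \(k\) we have
\(\Prb\{1/2\leq\Gamma_k\leq2\}\geq1/2\), and then
\(\kappa_k\geq\frac12\boldsymbol1_{\{H\geq\lambda/2\}}\).
\end{proof}

\subsection{A contour shift along lines}

We localize near the unit sphere with the radial profile
\begin{equation}
  \beta(r)=re^{(1-r^2)/2}\leq e^{-(r-1)^2/2},
  \qquad r\geq0.
  \label{eq:profile}
\end{equation}
The inequality follows from \(\log r\leq r-1\).  For a homogeneous polynomial
\(f\) of degree \(m\), define the entire function
\[
  \widetilde f(z)=f(z)e^{m(1-z^\top z)/2}.
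\]
For real \(x\), we have \(|\widetilde f(x)|\leq\|f\|_\infty\beta(\|x\|)^m\),
where \(\|f\|_\infty\) is the supremum on the sphere.

\begin{lemma}[Oscillatory bound]
\label{lem:contour}
Let \(1\leq\ell\leq m\leq(1+\gamma/2)\ell\), and let \(f\) be a homogeneous
polynomial of degree \(m\) with \(\|f\|_\infty\leq1\).  For \(\tau\in\R\) and
\(t\geq\lambda/4\), put \(\Lambda=\sqrt{\ell^2+\tau^2}\) and
\[
  K_{\tau,t}(\zeta)=\int_{\R^p}\widetilde f(x)
  \exp\Bigl[\frac{i\tau}2x^\top x
  +i\Lambda\zeta^\top\{x-tg(x)\}\Bigr]\dd x.
\]
Then
\[
  \int_{\R^p}\beta(\|\zeta\|)^\ell|K_{\tau,t}(\zeta)|\dd\zeta
  \leq Ce^{-\gamma^2\ell/160}.
\]
\end{lemma}

\begin{proof}
Write \(\zeta=\nu v\), with \(\nu>0\) and \(\|v\|=1\).  For real \(x\),
\(\varepsilon>0\), and \(z=x+i\varepsilon v\), let
\[
  G(z)=\int\frac{a^\top v}{a^\top z}\,\mu(\dd a),
\]
where the integrand is read as zero if \(a^\top v=0\).  The integrand is
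bounded by \(1/\varepsilon\), so \(G\) is holomorphic on the upper half-plane
above every real line parallel to \(v\).  It is also bounded by
\(1/|a^\top x|\).  Admissibility therefore gives \(G(z)\to v^\top g(x)\) as
\(\varepsilon\downarrow0\), for almost every \(x\).  With \(r=\|x\|\),
\begin{equation}
  -\operatorname{Im}G(z)
  =\varepsilon\int\frac{(a^\top v)^2}
       {(a^\top x)^2+\varepsilon^2(a^\top v)^2}\,\mu(\dd a)
  \geq\frac{\varepsilon\lambda}{r^2+\varepsilon^2}.
  \label{eq:herglotz}
\end{equation}
In particular, \(|e^{-i\Lambda\nu tG(z)}|\leq1\).  The product of the
remaining factors in \(K_{\tau,t}\) is entire and has Gaussian decay in
\(x\), uniformly for bounded \(\varepsilon\).  Cauchy's theorem on each line
shows that the following integral is independent of \(\varepsilon>0\), and
dominated convergence as \(\varepsilon\downarrow0\) identifies it:
\begin{equation}
  K_{\tau,t}(\zeta)=\int_{\R^p}\widetilde f(z)\,e^{i\tau z^\top z/2}\,
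  e^{i\Lambda\nu\{v^\top z-tG(z)\}}\dd x.
  \label{eq:shifted}
\end{equation}
We take
\[
  \varepsilon_0=\frac\gamma{40},
  \qquad
  \varepsilon=\frac{\varepsilon_0\ell}{\Lambda}\leq\varepsilon_0.
\]

To bound \(f(z)\), choose a real two-plane containing \(x\) and \(v\), with
orthonormal coordinates in which \(x=(r,0)\) and
\(v=(\cos\vartheta,\sin\vartheta)\), \(0\leq\vartheta\leq\pi\).  On its
complexification, \(f\) is a homogeneous polynomial in
\(z_\pm=z_1\pm iz_2\).  A point with \(|z_+|=|z_-|=1\) is a unimodular
multiple of a real unit vector, so \(|f|\leq1\) there.  The maximum principle
and homogeneity give \(|f(z)|\leq L^m\), where
\[
  L^2=\max|z_\pm|^2=r^2+\varepsilon^2+2\varepsilon r\sin\vartheta.
\]
Since \(z^\top z=r^2-\varepsilon^2+2i\varepsilon r\cos\vartheta\),
\begin{align*}
  |\widetilde f(z)e^{i\tau z^\top z/2}|
  &\leq\beta(L)^m
    \exp\{m\varepsilon^2+\varepsilon r(m\sin\vartheta-\tau\cos\vartheta)\}\\
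  &\leq\beta(L)^\ell\exp\{2\ell\varepsilon_0^2+\varepsilon_0mL\}.
\end{align*}
The second line uses \(r\leq L\) and
\(\sqrt{m^2+\tau^2}\leq m\Lambda/\ell\).  By \eqref{eq:herglotz} and
\(t\lambda\geq\gamma\), the last factor in \eqref{eq:shifted} has modulus at
most \(\exp\{-\varepsilon_0\ell\nu(1+\gamma/L^2)\}\).

Put \(d_1=|\nu-1|\) and \(d_2=|L-1|\).  By \eqref{eq:profile}, the modulus of
the integrand in \eqref{eq:shifted}, multiplied by \(\beta(\nu)^\ell\), is at
most \(e^{\ell\Xi}\), where
\[
  \Xi=-\frac{d_1^2+d_2^2}2+2\varepsilon_0^2
  +\varepsilon_0\Bigl\{\Bigl(1+\frac\gamma2\Bigr)L-\nu
  -\frac{\gamma\nu}{L^2}\Bigr\}.
\]
We have \(\nu/L^2\geq(1-d_1)_+(1-2d_2)_+\geq1-d_1-2d_2\) and
\(\gamma\leq1/16\).  The expression in braces is thus at most
\(-\gamma/2+2d_1+2d_2\).  Using
\(2\varepsilon_0d_i\leq d_i^2/4+4\varepsilon_0^2\), we obtain
\[
  \Xi\leq-\frac{d_1^2+d_2^2}4+10\varepsilon_0^2-\frac{\varepsilon_0\gamma}2
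  =-\frac{d_1^2+d_2^2}4-\frac{\gamma^2}{160}.
\]
Finally, \(d_1=|\,\|\zeta\|-1|\) and \(d_2\geq(\|x\|-1)_+\).  Hence the
integral of \(e^{-\ell(d_1^2+d_2^2)/4}\) over \((x,\zeta)\) is at most \(C\).
\end{proof}

\subsection{Long chords raise frequency}

Lemma~\ref{lem:contour} concerns a constant step \(t\).  Integrating over
\(\tau\) will select the variable step \(t=2H(x)\).

\begin{lemma}[Negligible contribution of long chords]
\label{lem:long}
For large \(k\), \(\theta k\leq\ell\leq k\), \(f\in\Pol_k\), and
\(\psi\in\Harm_\ell\),
\[
  \left|\int\kappa_kf\,(\psi\circ R)\dd\sigma\right|
  \leq Ce^{-ck}\|f\|_\infty\|\psi\|_\infty.
\]
\end{lemma}

\begin{proof}
Assume that both supremum norms are at most one.  Since \(\kappa_k\) is even
and \(R\) is odd, we may replace \(f\) by its part having the parity of
\(\ell\).  Multiplying its homogeneous terms by powers of \(x^\top x\), we
represent it by a homogeneous polynomial of degree \(m=2k-\ell\).  The choice
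of \(\theta\) gives \(\ell\leq m\leq(1+\gamma/2)\ell\).  In polar
coordinates,
\begin{equation}
  \mathcal I:=\int_{\R^p}\chi\{2H(x)\}\,\widetilde f(x)\,
  \widetilde\psi\{R(x)\}\dd x
  =Z_k\int\kappa_kf\,(\psi\circ R)\dd\sigma,
  \label{eq:polar}
\end{equation}
where \(Z_k=\int\beta(\|x\|)^{2k}\dd x\).  Indeed, under the density
\(\beta(\|x\|)^{2k}/Z_k\), the variable \(\|x\|^2\) has the law of
\(\Gamma_k\).  Integration over the shell \(1\leq\|x\|\leq1+1/k\) shows that
\(Z_k\geq c/k\).

\emph{Step 1: freeing the step length.}
Fix a smooth probability density \(\omega\) supported in \([-1,1]\).  For
\(0<h\leq\lambda/64\), let \(\omega_h=h^{-1}\omega(\cdot/h)\).  Write
\(t_*=2H(x)\) and, using \eqref{eq:norm-along-chord},
\[
  \delta(x,t)=\frac{\|x\|^2-\|x-tg(x)\|^2}{2}=t\Bigl(1-\frac t{t_*}\Bigr).
\]
Put \(\Psi_x(t)=\chi(t)\widetilde\psi\{x-tg(x)\}\) and
\[
  \mathcal I_h=\int_{\R^p}\widetilde f(x)
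  \int_0^\infty\Psi_x(t)\,\omega_h\{\delta(x,t)\}\dd t\dd x.
\]
We claim that the inner integral differs from \(\Psi_x(t_*)\) by at most
\(Ckh\).

Where its integrand is nonzero, \(t\geq\lambda/4\) and \(|\delta|\leq h\), so
\(|t/t_*-1|\leq1/4\).  If \(t_*<\lambda/8\), both quantities therefore
vanish.  Suppose that \(t_*\geq\lambda/8\), so that \(\|g(x)\|\leq C\).  On
the interval \(|t/t_*-1|\leq1/4\), the derivative
\(\partial_t\delta=1-2t/t_*\) lies in \([-3/2,-1/2]\), and the range of
\(\delta\) contains \([-h,h]\).  On the part where \(|\delta|\leq h\), we have
\(|t-t_*|\leq2h\) and \(|\partial_t\delta+1|\leq Ch\).  Bernstein's inequality
on great circles, together with homogeneity, gives
\(\|\nabla\psi(y)\|\leq2\ell\|y\|^{\ell-1}\).  Consequently
\(\|\nabla\widetilde\psi\|\leq Ck\) on \(\R^p\), and \(\Psi_x\) has Lipschitz
constant at most \(Ck\).  Changing variables from \(t\) to \(\delta\) proves
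the claim.  Since \(\int|\widetilde f|\leq C\),
\begin{equation}
  |\mathcal I-\mathcal I_h|\leq Ckh.
  \label{eq:mollification}
\end{equation}

\emph{Step 2: decomposition into plane waves.}
With \(y=x-tg(x)\), Fourier inversion gives
\[
  \omega_h\{\delta(x,t)\}=\frac1{2\pi}\int_\R\widehat\omega(h\tau)\,
  e^{i\tau\|x\|^2/2}e^{-i\tau\|y\|^2/2}\dd\tau.
\]
The Hecke--Bochner formula \cite[Chapter~IV, Theorem~3.4]{stein-weiss},
continued analytically in \(s\), states that for \(\psi\in\Harm_\ell\) and
\(\operatorname{Re}s>0\),
\[
  \psi(y)e^{-s\|y\|^2/2}
  =(2\pi s)^{-p/2}\Bigl(\frac{-i}s\Bigr)^\ell
  \int_{\R^p}\psi(\eta)e^{-\|\eta\|^2/(2s)}e^{i\eta^\top y}\dd\eta.
\]
Take \(s=\ell+i\tau\), so that \(|s|=\Lambda\) and
\(\operatorname{Re}(\Lambda^2/s)=\ell\), and substitute
\(\eta=\Lambda\zeta\).  This gives
\[
  \widetilde\psi(y)e^{-i\tau\|y\|^2/2}
  =\int_{\R^p}\Omega_\tau(\zeta)e^{i\Lambda\zeta^\top y}\dd\zeta,
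  \qquad
  |\Omega_\tau(\zeta)|\leq\Lambda^{p/2}\beta(\|\zeta\|)^\ell.
\]
All the integrals converge absolutely, so
\[
  \mathcal I_h=\frac1{2\pi}\int_\R\widehat\omega(h\tau)\int_0^\infty\chi(t)
  \int_{\R^p}\Omega_\tau(\zeta)K_{\tau,t}(\zeta)\dd\zeta\dd t\dd\tau.
\]
Lemma~\ref{lem:contour} and the rapid decay of \(\widehat\omega\) yield
\[
  |\mathcal I_h|\leq Ch^{-1}(k+h^{-1})^{p/2}e^{-\gamma^2\theta k/160}.
\]
Choose \(h=e^{-c_0k}\), with \(c_0>0\) and
\(c_0(1+p/2)<\gamma^2\theta/160\).  Together with \eqref{eq:polar} and
\eqref{eq:mollification}, the last bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Split \(\int f\,(\psi\circ R)\dd\sigma\) by means of the weights \(\kappa_k\)
and \(1-\kappa_k\).  Every \(\phi\in\Pol_k\) satisfies
\(\|\phi\|_\infty\leq(\dim\Pol_k)^{1/2}\|\phi\|_2\), and \(\dim\Pol_k\) grows
polynomially in \(k\).  Applying Lemma~\ref{lem:long} to each harmonic
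component of \(\psi\) therefore bounds the first part by
\(Ce^{-ck}\|f\|_2\|\psi\|_2\), with new constants.  By Cauchy--Schwarz and
Lemma~\ref{lem:share}, the second part is at most
\[
  \|f\|_2\left(\int\psi^2\,P(1-\kappa_k)\dd\sigma\right)^{1/2}
  \leq\Bigl(1-\frac\lambda8\Bigr)\|f\|_2\|\psi\|_2.
\]
For large \(k\), the sum of the two constants is at most \(1-\lambda/10\).
\end{proof}

\section{Mixing and its sharp rank boundary}
\label{sec:mixing}

The high frequencies are handled by an inequality of Lasota--Yorke type
\cite{lasota-yorke}.  The low frequencies are then reduced to the high ones
by taking powers.

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Constants now depend only on \(\lambda\) and \(\alpha\).  Let \(P^{(n)}\)
denote any product of \(n\) operators \(P_\mu\) with \(\mu\) admissible and
\(M_\mu\succeq\lambda I\).  It is the transfer operator of the corresponding
composition \(T\), and it preserves every \(\Pol_k\).  We must show that
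\(\|P^{(n)}f\|_2\leq C\rho^n\|f\|_{(\alpha)}\) when \(f\) has mean zero.

\emph{High frequencies.}
Let \(k_{j+1}=\lfloor k_j/\theta\rfloor\).  Choose the integer \(k_0\) so
large that Proposition~\ref{prop:band} holds for \(k\geq k_0\) and that
\(k_{j+1}\geq\theta^{-1/2}k_j\) for all \(j\).  Define
\[
  e_j(f)=\|\Pi_{>k_j}f\|_2,
  \qquad
  [f]=\sup_{j\geq0}k_j^\alpha e_j(f)\leq\|f\|_{(\alpha)}.
\]
Invariance of \(\Pol_{k_j}\) gives
\(e_j(P_\mu f)=e_j(P_\mu\Pi_{>k_j}f)\leq e_j(f)\).  If
\(f\in\Pol_{k_{j+1}}\), then Proposition~\ref{prop:band} with \(k=k_{j+1}\)
improves this to
\[
  e_j(P_\mu f)\leq(1-\lambda/10)\,e_j(f),
\]
because \(\theta k_{j+1}\leq k_j\).  This inequality can be iterated within
\(\Pol_{k_{j+1}}\).  Splitting a general \(f\) at degree \(k_{j+1}\), we get
\[
  e_j(P^{(n)}f)\leq(1-\lambda/10)^ne_j(f)+e_{j+1}(f).
\]
Hence \([P^{(n)}f]\leq\{(1-\lambda/10)^n+\theta^{\alpha/2}\}[f]\).  The
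factor is less than one for some fixed \(n\).  Grouping a product into
blocks of that length gives \(\rho_1<1\) such that
\begin{equation}
  e_0(P^{(n)}f)\leq[P^{(n)}f]\leq C\rho_1^n[f].
  \label{eq:high}
\end{equation}

\emph{Low frequencies.}
Put \(m=k_0+1\).  A nonconstant \(\phi\in\Pol_{k_0}\) restricts to a
nonconstant trigonometric polynomial on some great circle.  On that circle
\(\phi^m\) has degree at least \(m\), so \(\phi^m\notin\Pol_{k_0}\).  By
compactness, there is \(c_1>0\) such that
\begin{equation}
  e_0(\phi^m)\geq c_1
  \quad\text{whenever }\phi\in\Pol_{k_0},\quad
  \int\phi\dd\sigma=0,\quad\tfrac12\leq\|\phi\|_2\leq1.
  \label{eq:powers}
\end{equation}

Let \(f\in\Pol_{k_0}\) have mean zero and \(\|f\|_2=1\), and set
\(\phi=P^{(n)}f\in\Pol_{k_0}\).  The function \(\phi\circ T\) is the
conditional expectation of \(f\) given \(T\), so
\[
  \|f-\phi\circ T\|_2^2=1-\|\phi\|_2^2.
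\]
Both \(f\) and \(\phi\) are bounded by \(C\), and
\(P^{(n)}(\phi^m\circ T)=\phi^m\).  Therefore
\[
  \|P^{(n)}(f^m)-\phi^m\|_2
  \leq\|f^m-\phi^m\circ T\|_2
  \leq C(1-\|\phi\|_2^2)^{1/2}.
\]
Also \([f^m]\leq C\), since \(f^m\) lies in a bounded subset of
\(\Pol_{mk_0}\).  If \(\|\phi\|_2\geq1/2\), then \eqref{eq:high} and
\eqref{eq:powers} imply
\[
  c_1\leq C\rho_1^n+C(1-\|\phi\|_2^2)^{1/2}.
\]
Fix \(n\) with \(C\rho_1^n\leq c_1/2\).  Then \(\|\phi\|_2\) is bounded by a
constant less than one, uniformly in \(f\) and in the measures.  Grouping
into blocks again gives \(\rho_2<1\) such that, for every \(n\),
\begin{equation}
  \|P^{(n)}f\|_2\leq C\rho_2^n\|f\|_2
  \quad\text{for all mean-zero }f\in\Pol_{k_0}.
  \label{eq:low}
\end{equation}

\emph{Conclusion.}
Apply the first \(\lfloor n/2\rfloor\) operators to a general mean-zero
\(f\), and split the result at degree \(k_0\).  The high part is
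exponentially small by \eqref{eq:high}, and the remaining operators do not
increase its norm.  They contract the low part exponentially by
\eqref{eq:low}.  This proves \eqref{eq:mixing}.
\end{proof}

Recall that a measure-preserving map \(R\) is \emph{exact} if
\(\bigcap_nR^{-n}\mathcal B\) is trivial modulo null sets, where
\(\mathcal B\) is the Borel \(\sigma\)-field.

\begin{corollary}[Rank dichotomy and central limit theorem]
\label{cor:dichotomy}
For admissible \(\mu\), the following are equivalent: the support of \(\mu\)
spans \(\R^p\); the map \(R\) is ergodic; the map \(R\) is exact.  In that
case, for every real \(f\) with mean zero and \(\|f\|_{(\alpha)}<\infty\) for
some \(\alpha>0\),
\[
  \frac1{\sqrt n}\sum_{i=0}^{n-1}f(R^iU)\ \Longrightarrow\
  N\Bigl(0,\ \|f\|_2^2+2\sum_{i\geq1}\int f\,P^if\dd\sigma\Bigr),
\]
where the variance may be zero.  In particular,
\[
  \frac1{\sqrt n}\sum_{i=0}^{n-1}R^iU\ \Longrightarrow\
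  N_p\Bigl(0,\frac{M^{-1}-I}{p}\Bigr).
\]
\end{corollary}

\begin{proof}
If a unit vector \(v\) is orthogonal to the support, then
\(v^\top R(u)=v^\top u\), and \(R\) is not ergodic.  Otherwise \(M\) is
positive definite.  Theorem~\ref{thm:mixing} and density of polynomials then
give
\[
  \E(f\mid R^{-n}\mathcal B)=(P^nf)\circ R^n\longrightarrow\int f\dd\sigma
\]
in \(L^2\), for every \(f\in L^2\).  This is exactness, which implies
ergodicity.

Gordin's theorem \cite{gordin} gives the stated normal limit for an ergodic
map whenever \(f\) has mean zero and \(\sum_i\|P^if\|_2<\infty\).
Theorem~\ref{thm:mixing} supplies this summability.  For the last assertion,
apply the Cram\'er--Wold device and \eqref{eq:linear-regression}.  The
eigenvalues of \(M\) lie in \((0,1)\), and
\(I+2\sum_{i\geq1}(I-2M)^i=M^{-1}-I\).
\end{proof}

\begin{remark}
If \(v\) is a unit eigenvector of \(M\) with eigenvalue \(\lambda\), then
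\(\E\{(v^\top U)(v^\top R^nU)\}=(1-2\lambda)^n/p\).  The dependence of
\(\rho\) on \(\lambda\) in Theorem~\ref{thm:mixing} therefore cannot be
removed.
\end{remark}

\section{Equivalent forms and geometric interpretation}
\label{sec:forms}

\subsection{The Beta law as a radial marginal}

By \eqref{eq:H-chord},
\[
  1-\|(1-s)u+sR(u)\|^2=4s(1-s)H(u).
\]
Taking \(\phi(y)=(1-\|y\|^2)^j\) on the ball in \eqref{eq:chord} shows that
\(\E H(U)^{j+1}\) is the same for all admissible \(\mu\).  For a point mass,
\(H(U)\) is a squared coordinate of \(U\).  This recovers \eqref{eq:beta}.
Multiplication by an independent \(\chi_p^2\) variable gives the
Pillai--Meng law \(H(X)\sim\chi_1^2\).

The Beta law does not in turn imply Haar invariance.  For the swirl field of
\cite[Section~6]{liu}, in dimension three, \(H(u)=u_1^2\) and the first
coordinate of the field is \(u_1\).  The first coordinate of the associated
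reflection is thus \(u_1(1-2u_1^2)\).  Its second moment is \(11/105\),
whereas a Haar coordinate has second moment \(1/3\).

\subsection{Gaussian and Dirichlet identities}

The Wald statistic of a monomial is the step length of a nonlinear symmetry
of the underlying Gaussian law.

\begin{corollary}[A vector form of the Pillai--Meng identity]
\label{cor:gaussian}
Let \(X\sim N_n(0,\Sigma)\), where \(\Sigma\) is positive semidefinite with
positive diagonal, and let \(w\) be a simplex vector.  Write
\(w/X=(w_j/X_j)_{j=1}^n\) and \(W=\{(w/X)^\top\Sigma(w/X)\}^{-1}\).  Then
\[
  X-2W\,\Sigma\,(w/X)\sim N_n(0,\Sigma).
\]
\end{corollary}

\begin{proof}
Write \(\Sigma=A^\top A\) and \(X=A^\top Z\), with \(Z\sim N_p(0,I)\) and
\(p\geq2\).  The normalized columns of \(A\), with weights \(w_j\), define an
arrangement for which \(g(Z)=A(w/X)\) and \(H(Z)=W\).  The displayed vector
is \(A^\top R(Z)\).  By homogeneity and Theorem~\ref{thm:chord}, \(R(Z)\) is
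standard normal.
\end{proof}

Equal weights and \(\Sigma=I\) give \eqref{eq:intro-normal}.  Squaring the
coordinates of \(R(U)\) for the coordinate arrangement gives a symmetry of
the simplex.

\begin{corollary}[A Dirichlet-preserving map]
Let \(S\sim\Dir(1/2,\ldots,1/2)\), let \(w\) be a simplex vector, and put
\(h=(\sum_jw_j^2/S_j)^{-1}\).  Then
\[
  \left(\frac{(S_j-2hw_j)^2}{S_j}\right)_{j=1}^p
  \sim\Dir\!\left(\frac12,\ldots,\frac12\right).
\]
\end{corollary}

\subsection{The planar case and inner functions}

Identify \(\R^2\) with \(\C\), and write \(u=e^{i\varphi}\) and
\(a=e^{i\vartheta}\).  Then \(g(u)=u\{1-iF(\varphi)\}\), where
\(F(\varphi)=\int\tan(\varphi-\vartheta)\dd\mu\).  By
\cite[Section~3]{liu}, \((1+iF)/(1-iF)=B(u^2)\) for an inner function \(B\)
with \(B(0)=0\).  Substitution in \eqref{eq:definitions} gives
\[
  \overline{R(u)}=-\frac{B(u^2)}{u},
\]
which is an odd inner function.  Thus the Haar invariance in
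Theorem~\ref{thm:chord} corresponds to Nordgren's theorem \cite{nordgren},
Theorem~\ref{thm:regression} to the action of the Aleksandrov operator on
trigonometric polynomials \cite{cima-matheson-ross}, and
Theorem~\ref{thm:mixing} to Pommerenke's uniform mixing theorem
\cite{pommerenke}.  In higher dimensions \(R\) does not in general preserve
two-planes, so these planar results cannot be applied one plane at a time.

\section{Discussion and open problems}
\label{sec:discussion}

The universal incidence angle is one feature of a Haar-preserving map.  The
structure of that map has three levels.  Its invariant measure and chord law
are the same for every admissible arrangement.  Its linear regression sees
only the matrix \(M\).  Its higher correlations involve the arrangement
itself, but a positive lower bound on \(M\) makes them decay at a common
exponential rate.  Three questions remain.

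\begin{enumerate}
\item Determine the optimal mixing rate.  Our proof does not give a useful
  numerical value of \(\rho\).  Is the spectral radius of \(P\) on the
  mean-zero part of \(\Pol_k\) equal to \(\|I-2M\|\) for every \(k\geq1\)?
\item Compute the entropy of \(R\) for a finite spanning arrangement, and
  decide whether its natural extension is Bernoulli.
\item Classify the Haar-preserving maps of \(\sphere^{p-1}\) whose transfer
  operators preserve every \(\Pol_k\).  They form a semigroup that contains
  the orthogonal group and all the reflections constructed here.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{aaronson}
J.~Aaronson.
Ergodic theory for inner functions of the upper half plane.
\emph{Ann. Inst. H. Poincar\'e Sect. B} 14 (1978), 233--253.

\bibitem{aomoto-forrester}
K.~Aomoto and P.~J. Forrester.
On a Jacobian identity associated with real hyperplane arrangements.
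\emph{Compositio Math.} 121 (2000), 263--295.

\bibitem{cima-matheson-ross}
J.~A. Cima, A.~L. Matheson, and W.~T. Ross.
\emph{The Cauchy Transform}.
American Mathematical Society, 2006.

\bibitem{dai-xu}
F.~Dai and Y.~Xu.
\emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}.
Springer, 2013.

\bibitem{dasgupta-shepp}
A.~DasGupta and L.~Shepp.
Chebyshev polynomials and \(G\)-distributed functions of \(F\)-distributed
variables.
In \emph{A Festschrift for Herman Rubin}, IMS Lecture Notes Monogr. Ser. 45,
2004, 153--163.

\bibitem{drton-xiao}
M.~Drton and H.~Xiao.
Wald tests of singular hypotheses.
\emph{Bernoulli} 22 (2016), 38--59.

\bibitem{gordin}
M.~I. Gordin.
The central limit theorem for stationary processes.
\emph{Soviet Math. Dokl.} 10 (1969), 1174--1176.

\bibitem{griffiths-harris}
P.~Griffiths and J.~Harris.
\emph{Principles of Algebraic Geometry}.
Wiley, 1978.

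\bibitem{lasota-yorke}
A.~Lasota and J.~A. Yorke.
On the existence of invariant measures for piecewise monotonic
transformations.
\emph{Trans. Amer. Math. Soc.} 186 (1973), 481--488.

\bibitem{liu}
T.~Liu.
Universal Beta incidence angles: Cauchy rigidity and infinite arrangements.
arXiv:2609.00603, 2026.

\bibitem{martinez-ortega}
\'A.~D. Mart\'inez and O.~Ortega-Moreno.
Polarization problems and Coxeter systems.
arXiv:2605.28744, 2026.

\bibitem{martinez-ortega-aomoto}
\'A.~D. Mart\'inez and O.~Ortega-Moreno.
Aomoto interpolation and Coxeter systems.
arXiv:2607.24566, 2026.

\bibitem{nordgren}
E.~A. Nordgren.
Composition operators.
\emph{Canad. J. Math.} 20 (1968), 442--449.

\bibitem{ouimet-greaves}
F.~Ouimet and D.~Greaves.
A proof of the strong Gaussian product inequality conjecture.
arXiv:2609.20234, 2026.

\bibitem{pillai-meng}
N.~S. Pillai and X.-L. Meng.
An unexpected encounter with Cauchy and L\'evy.
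\emph{Ann. Statist.} 44 (2016), 2089--2097.

\bibitem{pommerenke}
Ch.~Pommerenke.
On ergodic properties of inner functions.
\emph{Math. Ann.} 256 (1981), 43--50.

\bibitem{shepp}
L.~Shepp.
Normal functions of normal random variables.
\emph{SIAM Rev.} 6 (1964), 459--460.

\bibitem{stanley}
R.~P. Stanley.
Hilbert functions of graded algebras.
\emph{Adv. Math.} 28 (1978), 57--83.

\bibitem{stein-weiss}
E.~M. Stein and G.~Weiss.
\emph{Introduction to Fourier Analysis on Euclidean Spaces}.
Princeton University Press, 1971.

\end{thebibliography}

\end{document}
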